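# The Minimax Number of Preference Queries for Inference-Time Personalized Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider selecting a user's preferred response from a pool of $K$ candidates by pairwise comparisons, under a Bradley–Terry–Luce model with a $d$-dimensional parameter of norm at most $S$. Pădurean et al. showed that $\tilde O(S^2\kappa K^2d/\epsilon^2)$ comparisons find an $\epsilon$-optimal response, where $\kappa$ can be as large as $e^S$. We show that the minimax number of comparisons, at failure probability $\delta$, has order

$$\frac d{\epsilon^2}\Big(\min\Big\{d,\log\frac Kd\Big\}+\log\frac1\delta\Big),$$

up to an additive burn-in $\tilde O(d\log^2S)$ that depends on neither $K$ nor $\epsilon$. We also determine the leading constant. When $K/d\to\infty$, $\log K=o(d)$ and $\delta\to0$, and the pool-size term dominates, the minimax number is $(4+o(1))\,d\log(K/d)/\epsilon^2$. For large $S$, a burn-in of order $\min\{K,d\log S\}$ is unavoidable. All lower bounds hold against adaptive methods.

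## 1 Introduction

A generative model can be personalized without retraining by sampling many responses and asking the user to compare some of them. Pădurean et al. [1] cast this as best-arm identification in logistic bandits. Their main guarantee [1, Theorem 2] is that $\mathrm{UserAlign}_{\mathrm{loss}}$ stops after

$$O\big(\Omega K^2\log(\Omega K^2)\big)\ \text{queries},\qquad \Omega=\frac{S^2\kappa\,(d+\log(1/\delta))}{\max\{\epsilon,\Delta_{\mathcal Y}\}^2}.$$

Here $\kappa$ is the largest inverse slope of the link over pairs of responses, and $\Delta_{\mathcal Y}$ is a minimum pairwise gap. Since each query takes the user's time, we ask: *How many comparisons does the best possible method need?*

Other known guarantees leave this open. They grow linearly in $K$, multiply $1/\epsilon^2$ by a power of $S$, or retain a term proportional to $\kappa$. The obstacle is that comparing responses of very different quality reveals their order but little about their utility difference.

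In this paper, we answer the question with a new method, ChainAlign, and with lower bounds. The method uses well-separated responses only for their order and applies regression only to near ties. Our contributions are as follows:

- We give a stopping-time bound with no $\kappa$, in which $K$ appears only logarithmically and $S$ only in an additive polylogarithmic term. It also adapts to the gap. (Section 4.1)
- We add a final stage that reduces the leading term to $(4+o(1))\,d\log(K/d)/\epsilon^2$. (Section 4.2)
- We prove that this term is optimal, including the constant 4, and that dependence on $S$ cannot be removed. (Section 5)

## 2 Related Work

**Table 1:** Queries sufficient for accuracy $\epsilon$ at constant confidence. For [6] we specialize to linear rewards. For [7] we convert regret to expected suboptimality and suppress powers of $S$. Both papers also cover problems that we do not.

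| Method | Feedback | Queries |
|---|---|---|
| $\mathrm{UserAlign}_{\mathrm{loss}}$ [1] | comparisons | $\tilde O(S^2\kappa K^2d/\epsilon^2)$ |
| Selection without features [2, 3] | comparisons | $O(K/\epsilon^2)$ |
| SE-POPO [6] | comparisons | $\tilde O(S^8d^2/\epsilon^2)$ |
| GINOP [7] | comparisons | $\tilde O(d^2/\epsilon^2+\kappa d^3/\epsilon)$ |
| Maiti, Xu and Jamieson [9] | numerical rewards | $O(d\min\{d,\log(eK/d)\}/\epsilon^2)$ |
| **This paper** | comparisons | $O(d\min\{d,\log(eK/d)\}/\epsilon^2)+\tilde O(d\log^2S)$ |

For logistic bandits, Jun et al. [4] use experimental design after a warm-up that depends on $\kappa$. Mason et al. [5] shorten the warm-up by probing for unsaturated arms. For comparisons, Chen et al. [6] obtain polynomial dependence on the reward scale, and Ben Yahmed et al. [7] confine $\kappa$ to a lower-order regret term. Zhang et al. [8] study saturation with general function classes.

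With numerical rewards, the closest work is Maiti et al. [9]. They obtain the factor $\log(K/d)$ by shortlisting $d$ arms and running median elimination, and our final stage borrows this plan. Their adaptive lower bounds are tight for the ball and hypercube but leave logarithmic gaps for $m$-sets and multi-task arm sets. Our lower bound instead uses a random pool. It draws on channel resolvability [10] and Maurey's sampling argument [11].

Inferring comparisons from consecutive differences of a sorted sample is due to Kane et al. [12], who also showed that such inference can fail in $\mathbb R^3$ without a margin or precision assumption. Hopkins et al. [13] handle noisy comparisons by treating nearly tied points separately. ChainAlign builds on both ideas. Its log-odds estimator comes from inverse binomial sampling [14, 15], and its count of near ties adapts the usual determinant argument [16].

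## 3 Problem Formulation

**System-user interaction.** We use the model of [1], fix the prompt, and identify each response with its feature vector. The pool $\mathcal Y\subset\mathbb R^d$ has at most $K$ elements and Euclidean diameter at most 1. The user's utility is $u(y)=\langle\theta^\star,y\rangle$, where $\theta^\star$ is unknown and $\|\theta^\star\|\le S$. A query is a pair $y,y'\in\mathcal Y$, and pairs may be repeated. Independently of earlier answers, $y$ wins with probability $\mu(u(y)-u(y'))$, where $\mu(x)=1/(1+e^{-x})$.

**Objective.** Fix a maximizer $y^\star$ of $u$. Write $g(y)=u(y^\star)-u(y)$ and $\Delta=\min_{y\ne y^\star}g(y)$, so that $\Delta\ge\Delta_{\mathcal Y}$. A response is *$\epsilon$-optimal* if $g(y)\le\epsilon$. Its win-rate against any baseline is then within $\epsilon/4$ of the best.

Let $N^\star=N^\star(d,K,S,\epsilon,\delta)$ be the least query budget with which some adaptive, randomized method returns an $\epsilon$-optimal response with probability at least $1-\delta$, for every pool and every $\theta^\star$.

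We assume $K\ge d\ge2$, $S\ge3$, $0<\epsilon\le1$ and $0<\delta\le1/10$. A pool with $K<d$ embeds in $\mathbb R^K$, so $K\ge d$ is no restriction. Constants $c,C$ and those in $O(\cdot)$ are universal unless a dependence is indicated. Put

$$L=\log S,\qquad D=\min\{d,\log K\},\qquad B=dL^2\log(dL)\log(dL/\delta).$$

## 4 Methodology

This section presents ChainAlign (Algorithm 1) and its subroutine Pass (Algorithm 2). Proofs are in the appendix.

**Preliminaries.** We use three primitives.

*Test* compares $y$ with $y'$ at scale $s\le1$ and error probability $\beta$. It queries the pair $\lceil200s^{-2}\log(2/\beta)\rceil$ times. It reports *above* if the win frequency of $y$ exceeds $\mu(3s/2)$, *below* if it is less than $\mu(-3s/2)$, and *tie* otherwise. These reports are *valid* if $u(y)-u(y')$ is, respectively, at least $s$, at most $-s$, or in $[-2s,2s]$. Since $\mu'\ge1/10$ on $[-2,2]$, Hoeffding's inequality gives validity with probability at least $1-\beta$.

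*Locate* runs a binary search for $y$ in a sorted sequence, using Test. It stops at the first tie. Otherwise it returns a slot where $y$ has tested below its upper neighbor and above its lower neighbor, whenever these exist.

*Estimate*$_k(y,y')$ queries the pair until each response has won at least $k$ times. If their $k$-th wins occur at queries $A$ and $A'$, respectively, it returns $\sum_{j<A'}1/j-\sum_{j<A}1/j$. This is unbiased for $u(y)-u(y')$ (Lemma 1).

### 4.1 Theoretical Framework for ChainAlign

The method keeps an ordered list $\mathcal A$ of candidates, a set $\mathcal T$ of weighted near ties, and a matrix $H$. Each pass halves a level $r$ that measures how far $\mathcal A$ is from sorted. Set $\eta=1/100$ and, for $r\ge\epsilon$,

$$h_r=\min\{|\log_2r|,\log_2(r/\epsilon)\},\qquad \delta_r=\frac{\delta}{4(1+h_r)^2},\qquad\Lambda_r=D+\log\frac1{\delta_r}.$$

The $i$-th Test in the pass at level $r$ uses $\beta=\delta_r/(6i^2)$.

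A pass builds a *chain* $c_1,\dots,c_k$ of responses in decreasing order of utility. Its *links* are $z_i=c_i-c_{i+1}$. Its *anchors* are its members and the points $c_{i+1}+j\eta z_i$ for $j=1,\dots,99$. Anchors serve only as labels and need not belong to the pool. A response $y$ is *covered* if, for some anchor $p$,

$$y=p+\sum_i\alpha_iz_i+w,\qquad|\alpha_i|\le\eta,\qquad\|w\|_{H^{-1}}\le\eta r.\tag{1}$$

For each anchor, this is a convex feasibility problem.

**Algorithm 1: ChainAlign**

1. Let $\mathcal A$ be $\mathcal Y$ in any order, $\mathcal T=\emptyset$ and $H=S^{-2}I$. Let $r$ be the least power of 2 with $r\ge25S$.
2. While $r>\epsilon$ and $|\mathcal A|>1$, run Pass$(r)$ and halve $r$.
3. Output the first element of $\mathcal A$.

**Algorithm 2: Pass$(r)$**

1. *Scan.* Start a new chain with the first element of $\mathcal A$. For each $y\in\mathcal A$ in order:
   - If $y$ is not covered, Locate it in the chain at scale 1.
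     - If it ties with $c$, add $(y,c,\omega)$ to $\mathcal T$ with $\omega=(\eta r)^{-2}$, and add $\omega(y-c)(y-c)^\top$ to $H$.
     - If a slot is returned and the chain has at most $r$ members, insert $y$ there.
     - Otherwise, delete $y$ and all later responses from $\mathcal A$ and end the scan.
   - Record $p(y)$ and $w(y)$ from a representation (1).
2. *Regress.* For every $(y,c,\omega)\in\mathcal T$, average $\lceil C_0\Lambda_r\omega\rceil$ fresh calls to Estimate$_1(y,c)$ to obtain $\bar u$, where $C_0$ is a large universal constant. Set $\hat\theta=H^{-1}\sum_{\mathcal T}\omega\bar u\,(y-c)$ and $f(y)=\langle\hat\theta,w(y)\rangle$.
3. *Filter.* Group $\mathcal A$ by anchor $p(y)$. In each group choose a *leader* maximizing $f$, and delete responses whose $f$ is more than $6\eta r$ below the leader's.
4. *Reorder.* Sort the leaders by inserting them into a new sequence with Locate at scale $\min\{1,\eta r\}$. A leader that ties with a member is attached to that member instead of being inserted. List the groups in the resulting order, with attached leaders next to their members.

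A representation always exists when step 1 records one. An inserted response is an anchor, and a tie update ensures $\|y-c\|_{H^{-1}}^2\le1/\omega$. Since $H$ only grows, recorded bounds on $w(y)$ remain true.

**Theoretical Analysis.** The list stays sorted up to a factor of two and an additive error $r$.

**Proposition 1.** *With probability at least $1-\delta$, whenever Algorithm 1 checks its loop condition, $y^\star\in\mathcal A$ and*

$$y\text{ precedes }y'\text{ in }\mathcal A\quad\Longrightarrow\quad g(y)\le2g(y')+r.\tag{2}$$

*If $r\le1/4$ at that time, then also $g(y)\le r$ for all $y\in\mathcal A$.*

Only $O(dL)$ responses need to be located in each pass, whatever the pool size. This yields our counterpart of [1, Theorems 1 and 2].

**Theorem 1.** *With probability at least $1-\delta$, ChainAlign returns an $\epsilon$-optimal response and its number of queries $\tau$ satisfies*

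$$\tau\le C\Big(\frac{d\,(D+\log(1/\delta))}{\epsilon^2}+B\Big).$$

*On the same event, with $\bar\epsilon=\min\{1,\max\{\epsilon,\Delta\}\}$,*

$$\tau\le C\Big(\frac{d\,(D+\log(1/\delta)+\log\log(3/\bar\epsilon))}{\bar\epsilon^2}+B\Big).$$

### 4.2 Sharp Final Stage for ChainAlign

Once all candidates are nearly tied, each answer has almost the largest possible Fisher information, $1/4$. We therefore run ChainAlign only to a small constant accuracy. We then estimate utilities from pairs drawn from an optimal design, shortlist $d$ responses, and apply median elimination.

**Theorem 2.** *For every $\gamma\in(0,1]$ there is $C_\gamma$ such that*

$$N^\star\le(4+\gamma)\frac d{\epsilon^2}\log\frac Kd+C_\gamma\Big(\frac d{\epsilon^2}\log\frac1\delta+d\log K+B\Big).$$

## 5 Lower Bounds

The first term of Theorem 2 cannot be improved, even for $S=3$, the value used in the experiments of [1].

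**Theorem 3.** *For every $\gamma\in(0,1]$ there is $C_\gamma$ such that, whenever $C_\gamma d\le K\le e^{d/C_\gamma}$,*

$$N^\star\ge\big(4(1-\delta)-\gamma\big)\frac d{\epsilon^2}\log\frac Kd.$$

The next result concerns confidence and burn-in. Part (a) is the standard change-of-measure bound, as in [3, 9].

**Theorem 4.** *(a) $N^\star\ge\frac d{4\epsilon^2}\log\frac1{4\delta}$. (b) If $d\ge4$ and $S\ge Cd^4$, then $N^\star\ge c\min\{K,d\log S\}$.*

Together, these bounds give our main result.

**Corollary 1.** *Let $N_0=\frac d{\epsilon^2}\big(\min\{d,\log(K/d)\}+\log(1/\delta)\big)$. Then*

$$cN_0\le N^\star\le C(N_0+B).$$

*Along any sequence with $K/d\to\infty$, $\log K=o(d)$, $\epsilon,\delta\to0$ and $\log(1/\delta)+\epsilon^2B/d=o(\log(K/d))$,*

$$N^\star=(4+o(1))\,\frac d{\epsilon^2}\log\frac Kd.$$

For example, the last formula applies to $K=d^2$, $S=d^{10}$, $\epsilon=1/\log^2d$ and $\delta=1/\log d$, where $\kappa$ can exceed $\exp(d^{10})$.

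## 6 Concluding Discussions

We determined the leading term of the minimax query complexity of selecting a personalized response, including its constant for subexponential pools. Saturation of the link costs only an additive term that is polylogarithmic in $S$.

Three limitations remain. First, the burn-in is not determined exactly: the upper bound is $\tilde O(d\log^2S)$, while the lower bound for large $S$ is of order $\min\{K,d\log S\}$. Second, our guarantees concern a new method with large lower-order constants, and we make no empirical comparison with UserAlign. Third, repeated queries must receive independent answers. This is also assumed in the analysis of [1], but it may fail for real users.

## A Table of Contents

- Appendix B states the published results that we use.
- Appendix C proves Proposition 1 and Theorems 1 and 2.
- Appendix D proves Theorems 3 and 4 and Corollary 1.

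## B Known Results

Besides textbook concentration and determinant inequalities and Sauer's lemma, we use the following.

**(F1)** [17] Every finite $\mathcal A\subset\mathbb R^d$ carries a distribution whose mean $\bar y$ and covariance $\Sigma$ satisfy $y-\bar y\in\operatorname{range}\Sigma$ and $(y-\bar y)^\top\Sigma^+(y-\bar y)\le d$ for all $y\in\mathcal A$. This is the Kiefer–Wolfowitz theorem for the vectors $(1,y)$.

**(F2)** [18] Among $n$ Bernoulli arms, median elimination finds one with mean within $s$ of the best, with probability at least $1-\beta$, using $O(ns^{-2}\log(2/\beta))$ samples.

**(F3)** [19] A density proportional to $e^{-\|x\|^2/2-V(x)}$, with $V$ convex, has covariance at most $I$.

**(F4)** [20] Let $X,Y$ be continuous Gaussian processes on a compact set, with equal means. If $\operatorname{Var}(X_s-X_t)\le\operatorname{Var}(Y_s-Y_t)$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup Y$.

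**(F5)** [21] Let $\nu_K$ be the empirical measure of $K$ independent draws from $\nu$, and let $\mathcal C$ be a class of sets with growth function $\Pi$. With probability at least $1-4\Pi(2K)e^{-Ks^2/4}$, every $E\in\mathcal C$ satisfies $\nu(E)-\nu_K(E)\le s\sqrt{\nu(E)}$.

## C Proofs of the Upper Bounds

**Lemma 1.** *Let $v=u(y)-u(y')\in[-2,2]$. Suppose Estimate$_k(y,y')$ returns $\hat v$ after $N$ queries.*

*(a) $\mathbb E\hat v=v$. For $k\ge2$ and $|\lambda|\le1$, we have $\log\mathbb Ee^{\lambda(\hat v-v)}\le\lambda^2/(k-1)$.*

*(b) For $k=1$, $\hat v-v$ is subgaussian with a universal constant.*

*(c) $\mathbb EN\le2e^{|v|}(k+\sqrt{2k})$, and $N/k$ is subexponential with a universal constant.*

**Proof of Lemma 1.** Place the queries at the arrivals of an independent unit-rate Poisson process. The wins of $y$ and $y'$ form independent Poisson processes with rates $\mu(v)$ and $\mu(-v)$. Their $k$-th arrival times $T,T'$ therefore satisfy $\log(T'/T)=v+\log(G'/G)$, with independent Gamma$(k)$ variables $G,G'$.

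Given the answers, $T$ is Gamma$(A)$, so its expected logarithm is $\sum_{j<A}1/j$ minus Euler's constant. The same holds for $T'$ with $A'$. Hence $\hat v=\mathbb E[\log(T'/T)\mid\text{answers}]$, which is unbiased. By Jensen's inequality,

$$\log\mathbb Ee^{\lambda(\hat v-v)}\le\log\frac{\Gamma(k+\lambda)\Gamma(k-\lambda)}{\Gamma(k)^2}=-\sum_{j\ge k}\log\Big(1-\frac{\lambda^2}{j^2}\Big)\le\sum_{j\ge k}\frac{\lambda^2}{j(j-1)}.$$

This proves (a). For (b), note that $|\hat v|\le1+\log N$ and $\mathbb P(N>n)\le2\mu(2)^n$.

For (c), $N=\max\{A,A'\}$. Each of $A,A'$ is a sum of $k$ independent geometric variables with success probability at least $e^{-|v|}/2$, which gives the subexponential bound. Also $\mathbb EN\le\max\{\mathbb EA,\mathbb EA'\}+\sqrt{\operatorname{Var}A+\operatorname{Var}A'}$. ∎

Call a pass *good* if its tests are valid, every recorded $w(y)$ satisfies $|\langle\hat\theta-\theta^\star,w(y)\rangle|\le2\eta r$, and its $m$ calls to Estimate use $O(m+\Lambda_r)$ queries.

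**Lemma 2.** *With probability at least $1-\delta$, all passes are good.*

**Proof of Lemma 2.** Suppose the earlier passes were good. Some test of the current pass is invalid with probability at most $\delta_r/3$.

Condition on a scan with valid tests. Then $H$ and all $w(y)$ are fixed, and each pair in $\mathcal T$ has utility difference in $[-2,2]$. Writing $z=y-c$ for these pairs,

$$\hat\theta-\theta^\star=-S^{-2}H^{-1}\theta^\star+H^{-1/2}X,\qquad X=H^{-1/2}\sum_{\mathcal T}\omega\,(\bar u-\langle\theta^\star,z\rangle)\,z.$$

Since $H\succeq S^{-2}I$, the inner product of the first term with $w$ has absolute value at most $\|w\|_{H^{-1}}$.

For a fixed unit vector $a$, Lemma 1(b) and $\sum\omega zz^\top\preceq H$ show that $\langle a,X\rangle$ has variance proxy $O(1/(C_0\Lambda_r))$. Take a union bound over the smaller of two sets: the at most $K$ directions of $H^{-1/2}w(y)$, or a $1/2$-net of the sphere of size $5^d$. For large $C_0$, the second term also contributes at most $\|w(y)\|_{H^{-1}}\le\eta r$ for every $y$, except with probability $\delta_r/3$.

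By Lemma 1(c) and Bernstein's inequality, the query bound fails with probability at most $\delta_r/3$. Finally, summing over powers of two $r>\epsilon$ gives $\sum_r(1+h_r)^{-2}\le(\pi^2/3-1)+\pi^2/6<4$, so $\sum_r\delta_r\le\delta$. ∎

**Proof of Proposition 1.** Assume all passes are good. Initially (2) holds because $g\le S$. Suppose it holds at level $r$, with $y^\star\in\mathcal A$.

*The scan keeps $y^\star$.* If the scan ends early at $y$, then $y$ and the $k>r$ chain members have utilities spanning at least $k$. One of them has gap greater than $r$. By (2), it comes after $y^\star$. Hence $y^\star$ precedes $y$.

*The filter keeps $y^\star$.* Consider the chain when the representation of $y$ is recorded. Every link has positive utility, and $c_k$ precedes or equals $y$ in $\mathcal A$. Therefore

$$\Big|\sum_i\alpha_i\langle\theta^\star,z_i\rangle\Big|\le\eta\,(u(c_1)-u(c_k))\le\eta\,(2g(y)+r).$$

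It follows that $|u(y)-\langle\theta^\star,p(y)\rangle-f(y)|\le2\eta g(y)+3\eta r$. For $y,y'$ in the same group the anchor cancels, giving

$$\big|g(y')-g(y)-f(y)+f(y')\big|\le2\eta\,(g(y)+g(y'))+6\eta r.\tag{3}$$

Taking $y'=y^\star$ gives $f(y)-f(y^\star)\le6\eta r$, so $y^\star$ survives.

*The order improves.* Two survivors in one group have $|f(y)-f(y')|\le6\eta r$. By (3),

$$g(y)\le1.05\,g(y')+r/8.\tag{4}$$

If leader $\ell$ is listed before leader $\ell'$, validity of the tests gives $g(\ell)\le g(\ell')+4\eta r$. Thus, whenever $y$ precedes $y'$ in the new list,

$$g(y)\le1.05\,\big(1.05\,g(y')+r/8+4\eta r\big)+r/8\le2g(y')+r/2.$$

If $r<1$, the chain has one member and there is only one group. Then (4) with $y'=y^\star$ gives $g(y)\le r/2$ for every survivor. This proves the last claim. ∎

**Proof Sketch of Theorem 1.** Correctness follows from Proposition 1. The query bound has three steps:

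- Lemma 3 bounds the chain length by a determinant that grows with each insertion.
- Lemma 4 bounds the number of ties, using the short chain of the previous pass.
- Summing over levels gives a geometric series plus the burn-in.

**Lemma 3.** *The chain built during any scan has $O(dL)$ members.*

**Proof of Lemma 3.** Put $\lambda=r/S$. For the current chain, define

$$\Phi=\max_{\|v_i\|\le1}\Big|\det\Big(\lambda I+\sum_iz_iv_i^\top\Big)\Big|.$$

There are at most $r$ links, each of norm at most 1, so $\lambda^d\le\Phi\le\lambda^d(1+S)^d$. It suffices to show that each insertion multiplies $\Phi$ by at least $1+\eta^2/6$.

Let $G=\lambda I+\sum z_iv_i^\top$ attain the maximum. For $\|x\|\le\eta$, we have $Gx=\sum\langle v_i,x\rangle z_i+\lambda x$ and $\|\lambda x\|_{H^{-1}}\le\eta r$. By (1), an uncovered response $y$ therefore satisfies

$$\|G^{-1}(y-p)\|>\eta\quad\text{for every anchor }p.\tag{5}$$

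Suppose $y$ is inserted at an end, creating a link $z$. Assign this link the unit vector in the direction of $G^{-1}z$. The determinant is multiplied by $1+\|G^{-1}z\|>1+\eta$.

Suppose instead that $y$ splits $z_i$, and put $e=G^{-1}z_i$. Replacing $v_i$ by $v$ multiplies the determinant by $1+\langle v-v_i,e\rangle$. Maximality thus gives $\langle v_i,e\rangle=\|e\|$, and the choice $v=-v_i$ gives $\|e\|\le1$.

Let $a=G^{-1}(y-c_{i+1})$ and $b=e-a$. The points $j\eta e$ are at most $\eta$ apart, so (5) places $a$ at distance at least $\eta/2$ from the segment $[0,e]$. If the nearest point is interior, then $\|a\|+\|b\|\ge\sqrt{\|e\|^2+\eta^2}$. If it is an endpoint, then $\|a\|+\|b\|\ge\|e\|+\eta/2$. In both cases,

$$(\|a\|-\langle v_i,a\rangle)+(\|b\|-\langle v_i,b\rangle)\ge\eta^2/3.$$

One summand, say the first, is at least $\eta^2/6$. Assigning $v_i$ to both new links reproduces $G$. Changing the assignment of $y-c_{i+1}$ to $a/\|a\|$ then multiplies the determinant by at least $1+\eta^2/6$. ∎

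**Lemma 4.** *Let $n_r$ be the number of ties added to $\mathcal T$ at level $r$. Then $\sum_{r\ge1}n_r=O(dL)$ and $n_r=O(d+\lfloor2r\rfloor L)$.*

**Proof of Lemma 4.** An uncovered $y$ has $\|y-c\|_{H^{-1}}>\eta r$, so each tie at least doubles $\det H$. If $n$ ties are added at levels $r\ge1$, then $2^n\le(1+nS^2/(\eta^2d))^d$. This gives the first bound.

Let $H_0$ be the matrix at the start of the pass at level $r$. There is a subspace $U$, of dimension $m\le\min\{d,\lfloor2r\rfloor\}$, such that every difference of listed responses is within $4\eta r$ of $U$ in the norm $\|\cdot\|_{H_0^{-1}}$. In the first pass, take $U=\{0\}$ and use $S\le4\eta r$. In later passes, take the span of the links of the previous scan's final chain and use (1).

For each new tie $z$, put $\tilde z=H_0^{-1/2}z/(\eta r)$. Its component orthogonal to $H_0^{-1/2}U$ has norm at most 4. If $m\ge1$, then $r\ge1/2$, so $\|\tilde z\|^2\le Q:=(2S/\eta)^2$. Apply Fischer's determinant inequality to these two orthogonal subspaces and bound each block by its trace. Since $(1+x/j)^j$ increases with $j$,

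$$2^{n_r}\le\det\Big(I+\sum\tilde z\tilde z^\top\Big)\le Q^m(1+n_r/d)^d(1+16n_r/d)^d.$$

Taking logarithms gives $n_r=O(d+mL)$. ∎

**Full Proof of Theorem 1.** Assume all passes are good. At termination, either $\mathcal A=\{y^\star\}$, or (2) shows that the first element has gap at most $r\le\epsilon$.

Every executed pass has $r>\epsilon$. If $r\le1/4$, Proposition 1 and $|\mathcal A|>1$ also give $r\ge\Delta$. Hence all executed levels satisfy $r\ge\rho/2$, for either choice $\rho\in\{\epsilon,\bar\epsilon\}$. Since $\Lambda_r\le\Lambda_\rho+2\log(1+|\log_2(r/\rho)|)$,

$$\sum_r\frac{d\Lambda_r}{r^2}=O\Big(\frac{d\Lambda_\rho}{\rho^2}\Big).\tag{6}$$

*Tests.* There are $O(L)$ passes with $r\ge1/2$. Each insertion creates $O(1)$ anchors, so by Lemmas 3 and 4 such a pass locates $O(dL)$ responses and leaders. Each search uses $O(\log(dL))$ tests, and each test uses $O(\log(dL/\delta))$ queries. The total is $O(B)$.

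A pass with $r\le1/4$ has one chain member, one leader and $O(d)$ ties. Its tests cost $O(d\log(d/\delta_r))=O(d\Lambda_r)$, because $\log d\le D$. These costs are covered by (6).

*Regression.* Rounding up affects the order of the number of calls only for ties added at levels $r'\ge1$. By Lemma 4, the regression at level $r$ therefore costs

$$O\Big(dL+\Lambda_r+\Lambda_r\sum_{r'\ge r}\frac{n_{r'}}{r'^2}\Big)=O\Big(\frac{d\Lambda_r}{r^2}+dL+\Lambda_rL\Big).$$

The last two terms sum to $O(B)$ over the $O(L)$ passes with $r\ge1/L$. For $r<1/L$, they are dominated by the first term.

Thus $\tau=O(d\Lambda_\rho/\rho^2+B)$. The two bounds follow from $h_\epsilon=0$ and $h_{\bar\epsilon}\le\log_2(1/\bar\epsilon)$. ∎

**Proof of Theorem 2.** Fix a small $\alpha\le1/3$ depending on $\gamma$, and let $k=\lceil\alpha^{-2}\rceil$. If $\epsilon>1/k$, Theorem 1 already gives the bound. Otherwise, run ChainAlign with accuracy $1/k$ and failure probability $\delta/2$. With probability at least $1-\delta/2$, it uses $O_\alpha(d\log(K/\delta)+B)$ queries and leaves a list $\mathcal A\ni y^\star$ with all gaps at most $1/k$. Condition on such a list.

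Draw $m$ independent pairs $(Y_j,Y_j')$, with both entries independent and distributed as in (F1), where

$$m=\Big\lceil\frac{2d}{(k-5)\epsilon^2}\Big(\frac{\log(K/d)}{(1-2\alpha)^2}+\frac{\log(8/\delta)}{\alpha^2}\Big)\Big\rceil.$$

Let $v_j=u(Y_j)-u(Y'_j)$, and let $\hat v_j$ be the output of Estimate$_k(Y_j,Y_j')$. Self-comparisons are simulated with a fair coin. Define

$$F(y)=\frac1m\sum_ja_j(y)\hat v_j,\qquad a_j(y)=\tfrac12(y-\bar y)^\top\Sigma^+(Y_j-Y_j').$$

By (F1), $|a_j|\le d$, $\mathbb Ea_j^2\le d/2$ and $\mathbb EF(y)=\langle\theta^\star,y-\bar y\rangle$.

For $|\lambda|\le1/d$, Lemma 1(a) bounds $\mathbb Ee^{\lambda a_j\hat v_j}$ by $\mathbb Ee^W$, where $W=\lambda a_jv_j+\lambda^2a_j^2/(k-1)$. Since $|W|\le2|\lambda a_j|/(k-1)\le1$, we may use $e^W\le1+W+W^2$ to get

$$\log\mathbb Ee^{\lambda(a_j\hat v_j-\mathbb EF(y))}\le\frac{\lambda^2d}2\Big(\frac1{k-1}+\frac4{(k-1)^2}\Big)\le\frac{\lambda^2d}{2(k-5)}.$$

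For $0<s\le\epsilon$, the choice $|\lambda|=s(k-5)/d$ is admissible and gives

$$\mathbb P\big(\pm(F(y)-\mathbb EF(y))\ge s\big)\le\exp\Big(-\frac{m(k-5)s^2}{2d}\Big).$$

So $F(y^\star)$ falls $\alpha\epsilon$ below its mean with probability at most $\delta/8$. The expected number of responses whose estimate exceeds its mean by $(1-2\alpha)\epsilon$ is at most $d\delta/8$. By Markov's inequality, there are fewer than $d$ of them, except with probability $\delta/8$.

Keep the $d$ responses with largest $F$, or all of them if there are fewer. If $y^\star$ is not kept, some kept $y$ has $F(y)\ge F(y^\star)$ and overshoots by less than $(1-2\alpha)\epsilon$. In either case, a kept response has gap at most $(1-\alpha)\epsilon$.

Comparing each kept response with a fixed member of $\mathcal A$ makes it a Bernoulli arm. As $\mu'\ge1/6$ on $[-1,1]$, (F2) with $s=\alpha\epsilon/6$ and $\beta=\delta/8$ returns an $\epsilon$-optimal response using $O_\alpha(d\epsilon^{-2}\log(1/\delta))$ queries.

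By Lemma 1(c) and Bernstein's inequality, the $m$ estimates use at most $2km(1+O(\alpha))+O_\alpha(\log(1/\delta))$ queries, except with probability $\delta/8$. Substituting $m$ gives the claimed bound for small $\alpha$. Halting at this bound makes it a fixed budget, and the total failure probability is at most $\delta$. ∎

## D Proofs of the Lower Bounds

**Proof Sketch of Theorem 3.** The argument has three steps:

- We take $K$ nearly orthogonal Gaussian responses and align the user with one of them.
- If the user's parameter were instead a fresh Gaussian vector, each answer would carry at most about $\epsilon^2/(4d)$ nats.
- Lemma 5 transfers this limit to the finite pool until about $\log(K/d)$ nats have been collected. It holds for all transcripts at once, so the method may depend on the pool.

Fix a small $\alpha>0$, and put $M=\log(K/d)$ and $T=e^{(1-\alpha)M}$. Below, $o(1)$ is taken as $M\to\infty$ and $d/\log K\to\infty$ with $\alpha$ fixed, uniformly in everything else. Let $\nu=\mathcal N(0,I_d)$, and let $\nu_K$ be the empirical measure of independent draws $x_1,\dots,x_K\sim\nu$. Write $\varphi(a)=\log\cosh(a/2)$, so that $0\le\varphi'(a)\le a/4$ for $a\ge0$.

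**Lemma 5.** *With probability $1-o(1)$, the following holds simultaneously for all functions*

$$\ell(x)=\langle b,x\rangle+b_0-\sum_{j=1}^n\varphi(\sigma\langle x,z_j\rangle),\qquad\sigma>0,\quad\|z_j\|\le1,\quad n\sigma^2/8\le M.\tag{7}$$

*If $f=\min\{e^\ell,T\}$, then $\nu_Kf\ge(1-3\alpha)\,\nu f-o(1)$.*

**Proof of Lemma 5.** *Step 1: clipping.* Let $R=\sqrt{8M}$. Define $\bar\ell\ge\ell$ by replacing each $\langle x,z_j\rangle$ with $\min\{|\langle x,z_j\rangle|,R\}$, and put $\bar f=\min\{e^{\bar\ell},T\}$. For real $a$,

$$\varphi(\sigma a)-\varphi(\sigma\min\{|a|,R\})\le\frac{\sigma^2}8(a^2-R^2)_+\le\frac{\sigma^2}2(|a|-R/2)_+^2.$$

The map $a\mapsto\min\{e^a,T\}$ is $T$-Lipschitz. Hence

$$\nu_K(\bar f-f)\le\frac{4MTZ^2}K,\qquad Z^2=\sup_{\|v\|=1}\sum_i(|\langle x_i,v\rangle|-R/2)_+^2.$$

Let $X$ be the matrix with rows $x_i$. Then $Z$ is the supremum of $\langle w,Xv\rangle-\frac R2\|w\|_1$ over $\|v\|=1$ and $\|w\|\le1$. Compare this process with $\langle\xi,w\rangle+\langle\xi',v\rangle-\frac R2\|w\|_1$, where $\xi,\xi'$ are independent standard Gaussian vectors. The increment variance of the latter exceeds that of the former by $2(1-\langle v,v'\rangle)(1-\langle w,w'\rangle)\ge0$. By (F4),

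$$\mathbb EZ\le\sqrt d+\sqrt{K\,\mathbb E(|\xi_1|-R/2)_+^2}\le\sqrt d+\sqrt{Ke^{-R^2/8}}=2\sqrt d.$$

So $Z\le M\sqrt d$ with probability at least $1-2/M$. On this event, for every $\ell$,

$$\nu_K(\bar f-f)\le4M^3e^{-\alpha M}=o(1).\tag{8}$$

*Step 2: sampling.* We have

$$\varphi(\sigma\min\{|a|,R\})=\int_0^R\sigma\varphi'(\sigma s)\,\mathbf 1\{|a|>s\}\,ds.$$

The clipped sum therefore equals $W\,\mathbb P(x\in E)$ for a random set of the form $E=\{x:|\langle x,z\rangle|>s\}$, where $W=n\varphi(\sigma R)\le8M^2$. Draw $q=\lceil64M^5/\alpha^2\rceil$ independent copies of $E$, and set

$$\tilde\ell(x)=\langle b,x\rangle+b_0-\frac Wq\sum_{j\le q}\mathbf 1_{E_j}(x),\qquad\tilde f=\min\{e^{\tilde\ell},T\}.$$

For each $x$, Hoeffding's inequality gives $|\tilde\ell(x)-\bar\ell(x)|\le\alpha$, except with probability $2e^{-2M}$. With expectation over the sets only, we obtain pointwise

$$e^{-\alpha}\bar f-2e^{-M}\le\mathbb E\tilde f\le e^\alpha\bar f+2e^{-M}.\tag{9}$$

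*Step 3: uniform convergence.* Every superlevel set of every possible $\tilde\ell$ is a fixed Boolean function of $3q+1$ halfspaces. Of these, $2q$ determine $\sum_j\mathbf 1_{E_j}$, and one more is needed for each of its $q+1$ values. By Sauer's lemma, this class satisfies

$$\log\Pi(2K)\le(3q+1)(d+1)\log\frac{2eK}{d+1}=O_\alpha(dM^6).$$

Apply (F5) with $s^2=M^7d/K$. With probability $1-o(1)$, every set $E'$ in the class has $\nu_K(E')\ge(1-\alpha)\nu(E')-s^2/(4\alpha)$. Integrating over the levels of $\tilde f$ in $[0,T]$ gives

$$\nu_K\tilde f\ge(1-\alpha)\,\nu\tilde f-\frac{M^7e^{-\alpha M}}{4\alpha}.$$

Average over the sets $E_j$, and apply (9), (8) and $\bar f\ge f$. This yields $\nu_Kf\ge e^{-2\alpha}(1-\alpha)\,\nu f-o(1)$, which implies the claim. ∎

**Full Proof of Theorem 3.** By Bernstein's inequality and a union bound, with probability $1-o(1)$,

$$\big|\langle x_i,x_j\rangle/d-\mathbf 1\{i=j\}\big|\le\alpha\quad\text{for all }i,j.$$

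Fix a sample satisfying this and Lemma 5. Define the pool and the possible users by

$$y_i=\frac{x_i}{\sqrt{2d(1+2\alpha)}},\qquad\theta_i=\sigma x_i,\qquad\sigma=\frac\epsilon{1-3\alpha}\sqrt{\frac{2(1+2\alpha)}d}.$$

The pool has diameter at most 1, and $\|\theta_i\|\le3$ for small $\alpha$. Under $\theta_i$, every response other than $y_i$ has gap at least $\epsilon(1-2\alpha)/(1-3\alpha)>\epsilon$.

Consider a successful method with budget $n$. By fixing its random seed and padding its queries, we may assume that it is deterministic, makes exactly $n$ queries, and identifies a uniformly random $i$ with probability at least $1-\delta$. Put $t=n\sigma^2/8$, so that $n=(4-O(\alpha))\,dt/\epsilon^2$. If $t>M$ we are done, so assume $t\le M$.

Let $P_x$ be the law of the transcript $h$ under the parameter $\sigma x$. Define $Q=\int P_x\,d\nu(x)$ and $\ell_h(x)=\log(P_x(h)/Q(h))$. Since $\log\mu(a)=a/2-\varphi(a)-\log2$, each $\ell_h$ has the form (7). Put $f_h=\min\{e^{\ell_h},T\}$. A transcript yields only one output, so

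$$1-\delta\le\frac1K\sum_i\mathbb E_Q\big[e^{\ell_h(x_i)}\mathbf 1\{\text{output}=y_i\}\big]\le\frac TK+\mathbb E_Q\,\nu_K(e^{\ell_h}-f_h)=\frac TK+1-\mathbb E_Q\,\nu_Kf_h.\tag{10}$$

Now draw $x\sim\nu$ and $h\sim P_x$. The likelihood is log-concave, so by (F3) every posterior of $x$ has covariance at most $I$. The utility difference $U$ of the next queried pair therefore has conditional variance at most $\sigma^2$. Also,

$$\mathrm{KL}\big(\mathrm{Ber}(\mu(a))\,\|\,\mathrm{Ber}(\mu(a'))\big)\le(a-a')^2/8.$$

Taking $a=U$ and $a'$ its conditional mean shows that each answer has conditional mutual information at most $\sigma^2/8$ with $x$. By the chain rule, $\mathbb E\ell_h(x)\le t$. Since $\mathbb Ee^{-\ell_h(x)}=1$, we get $\mathbb E(\ell_h(x))_+\le t+1$. Markov's inequality then gives

$$\mathbb E_Q\,\nu f_h\ge\mathbb P(\ell_h(x)\le\log T)\ge1-\frac{t+1}{(1-\alpha)M}.$$

Combining this with (10) and Lemma 5 yields

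$$1-\delta\le3\alpha+\frac{t+1}{(1-\alpha)M}+o(1).$$

Hence $t\ge(1-\delta-O(\alpha)-o(1))M$. Choose $\alpha$ small in terms of $\gamma$, and then $C_\gamma$ large. ∎

**Proof of Theorem 4.** *(a)* Use the pool $\{e_i/\sqrt2:i\le d\}$ and a method with budget $n$. Under $\theta^\star=0$, at least $d/2$ responses are each output with probability at most $1/2$. One of them, say $i$, appears in at most $4n/d$ queries in expectation.

Under $\theta^\star=2\sqrt2\,\epsilon e_i$, response $i$ must be output with probability at least $1-\delta$. A query involving $i$ has divergence at most $\log\cosh\epsilon\le\epsilon^2/2$, and other queries have divergence zero. The chain rule and data processing give $2n\epsilon^2/d\ge\frac12\log\frac1{4\delta}$.

*(b)* We construct users who agree on a fixed order, except that each moves one response to the top. Let $b=\lfloor(d-1)/3\rfloor$, $J=\lfloor L/16\rfloor$ and $m=\min\{K,bJ\}$. For large $C$, we have $m\ge4$. Index both responses and users by the first $m$ pairs of $[J]\times[b]$ in lexicographic order. Let $t(l,i)$ be the rank of $(l,i)$, and put $A=\log(10m)$. User $(k,j)$ has utility

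$$u_{k,j}(l,i)=-A\big(t(l,i)+mV_{k,j}(l,i)\big),\qquad V_{k,j}(l,i)=\sum_{l'\ge1:\,(l',j)\le(l,i)}5^{l'}(l'-k)^2-5^l\,\mathbf 1\{i=j\}.$$

The sum is nondecreasing in $(l,i)$, and it jumps by at least $5^l$ at each $(l,j)$ with $l\ne k$. So $V_{k,j}$ is nonnegative and nondecreasing on the responses other than $(k,j)$. These responses have negative utilities that decrease with rank in steps of at least $A$. On the other hand, $\sum_{s\ge1}s^25^{-s}=15/32$ gives $V_{k,j}(k,j)\le-5/2$. Thus $(k,j)$ is the only $\epsilon$-optimal response.

These utilities are linear in dimension $3b+1\le d$. As features of $(l,i)$, take $t(l,i)$ and, for each $j$, the three coefficients of the quadratic $k\mapsto V_{k,j}(l,i)$. The parameter of user $(k,j)$ has first coordinate $-A$, block $j$ equal to $-Am(1,k,k^2)$, and zeros elsewhere. Feature norms are $O(dJ^25^J)$ and parameter norms are $O(d^2J^4)$. After rescaling the pool to diameter 1, parameter norms are $O(d^3e^{2J})=O(d^3S^{1/8})$, which is at most $S$ when $S\ge Cd^4$.

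Fix the seed of a method with budget $n$. Consider the run in which the response of smaller rank always wins. Its queries and output name at most $2n+1$ responses. If $(k,j)$ is not among them, user $(k,j)$ produces this run with probability at least $1-ne^{-A}$, and the method then fails. Averaging over users and seeds,

$$\frac9{10}\le\frac{2n+1}m+\frac n{10m}.$$

Since $m\ge4$, this gives $n\ge m/4\ge c\min\{K,dL\}$. ∎

**Proof of Corollary 1.** For the upper bound, use Theorem 1, halted at its query bound, when $d\le\log(K/d)$. Otherwise use Theorem 2 with $\gamma=1$, together with $d\log K\le d\log(K/d)+O(B)$.

For the lower bound, Theorem 4(a) supplies the confidence term. It also suffices on its own when $\min\{d,\log(K/d)\}$ is bounded by a universal constant. Otherwise, apply Theorem 3 with $\gamma=1$ and pool size $K'=\min\{K,\lfloor e^{d/C_1}\rfloor\}$, where $C_1$ is the constant of that theorem. Then $K'\ge C_1d$ and $\log(K'/d)\ge c\min\{d,\log(K/d)\}$, and $N^\star$ is nondecreasing in $K$.

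Along the stated sequences, for each fixed $\gamma$, the remaining terms in Theorem 2 are $o(d\log(K/d)/\epsilon^2)$, and Theorem 3 eventually applies. Letting $\gamma\to0$ gives the constant 4. ∎
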